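\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{Ergodicity and sharp mixing times of multiple projection\\ Markov chain Monte Carlo on disconnected submanifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multiple projection algorithms of Leli\`evre, Stoltz and Zhang are known to preserve their target measure on a compact submanifold of dimension $n$ and codimension $k$. We determine when and how fast they converge if all projections are computed, without assuming that the submanifold is connected. They are geometrically ergodic for every timestep when $k\le2$, whereas they can be reducible for every timestep when $k\ge3$. For a small timestep $\tau$, the mixing time is governed by the double normals of the submanifold, and we find its exact order when these are nondegenerate. On disconnected hypersurfaces this order is $\tau^{-2}$, $\tau^{-2}\log(1/\tau)$ or $\tau^{-n}$, for $n=1$, $n=2$ or $n\ge3$. In codimension two the worst case is exactly $\tau^{-n-2}$. A generic mass matrix restores the hypersurface bound in every codimension. By contrast, a local projection solver needs a time exponential in $\tau^{-2}$.
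\end{abstract}

\section{Introduction}

Constraints in molecular simulation and in statistics lead to probability measures carried by a level set
\[
\Sigma=\{x\in\R^d\mid \xi(x)=0\},\qquad \xi:\R^d\to\R^k,\qquad n:=d-k\ge1 .
\]
A standard Markov chain Monte Carlo (MCMC) approach makes a tangential move, returns to $\Sigma$ by solving a nonlinear equation, and applies a Metropolis correction. This is unbiased if one checks that the solver can also perform the reverse move~\cite{ZHG,LRS}. Leli\`evre, Stoltz and Zhang~\cite{LSZ} let the solver return several solutions, one of which is selected at random. Their main results~\cite[Theorems~1 and~2]{LSZ} say that the resulting chains are reversible, possibly up to momentum reversal, so that the target measure is invariant. They leave irreducibility open. Their experiments suggest that the distant solutions are most useful when $\Sigma$ has several connected components.

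The convergence theory known to us does not cover this situation. The ergodicity results for constrained Hybrid Monte Carlo (HMC) in~\cite{Har,BSU} rely on short moves along a connected manifold. Connectedness is also assumed in the sharp analysis of the ball walk in~\cite{LM}, and the recent scaling limits for projection methods in~\cite{SG} concern spheres. Disconnected level sets have been approached with other algorithms. Breiding and Marigliano~\cite{BM} cut an algebraic manifold with independent random affine spaces. Wang and Han~\cite{WH} propose a replica exchange with a relaxed chain, for which they state a qualitative ergodic theorem. Braun, Burghoff and Toussaint~\cite{BBT} resample a system of particles, and obtain a rate in the mean-field limit under the assumption of perfect mixing within each component.

In this work we strengthen the conclusion of~\cite[Theorems~1 and~2]{LSZ} from invariance to convergence with sharp rates, for the algorithms as they stand. We treat solvers which find all non-tangential solutions, as in~\cite[Section~2.3, Case~1]{LSZ}. There are three results.
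\begin{itemize}
\item Theorem~\ref{th-erg} identifies all invariant probability measures, and gives a necessary and sufficient condition for geometric ergodicity. The condition does not involve the timestep.
\item Theorem~\ref{th-mix} bounds the mixing time for small timesteps in terms of $n$ and of one integer attached to the double normals of $\Sigma$. The bound is attained whenever the double normals are nondegenerate.
\item Theorem~\ref{th-codim} shows that this integer is $0$ in codimension one, at most $2$ in codimension two, and $0$ in any codimension for a generic mass matrix.
\end{itemize}
Polynomial examples show that the dependence on the codimension cannot be improved.

\paragraph{Outline of the work.}
Section~\ref{sec-res} recalls the algorithm and contains the statements. The examples are in Section~\ref{sec-ex}, and the proofs are gathered in Section~\ref{sec-proofs}.

\paragraph{Notation and assumptions.}
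The columns of the $d\times k$ matrix $\nabla\xi$ are the gradients of the components of $\xi$. We fix an inverse temperature $\beta>0$, a symmetric positive definite mass matrix $M$, a target potential $V$ and a proposal potential $\overline V$. The following assumption, which is that of~\cite{LSZ}, is always in force.

\begin{assumption}\label{as-xi}
The potentials $V,\overline V$ are $C^2$, the map $\xi$ is $C^\infty$, the set $\Sigma$ is compact and non-empty, and $\nabla\xi$ has rank $k$ on $\Sigma$.
\end{assumption}

The connected components of $\Sigma$ are $\Sigma_1,\dots,\Sigma_L$, its Euclidean surface measure is $\sigma$, and $B(x,r)=\{y\in\Sigma\mid |x-y|\le r\}$. The total variation distance takes values in $[0,1]$. The letters $c,C$ denote positive constants which may change from line to line. Unless otherwise stated, they may depend on all the data except the timestep, the number of iterations and the initial state.

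\section{Convergence of the multiple projection algorithms}\label{sec-res}

\subsection{Presentation of the algorithm}

The phase space is $T^*\Sigma=\{(x,p)\in\Sigma\times\R^d\mid\nabla\xi(x)^TM^{-1}p=0\}$. The target measure $\mu$ has density $Z^{-1}e^{-\beta H}$ with respect to the Liouville measure, where $H(x,p)=V(x)+\frac12p^TM^{-1}p$. We write $\mu(dx\,dp)=\nu(dx)\kappa_x(dp)$, so that $\kappa_x$ is a centered Gaussian measure on $T_x^*\Sigma$. For a timestep $\tau>0$ and $x,y\in\Sigma$, let
\[
G_x(y)=P_M(x)\Big(\frac{M(y-x)}{\tau}+\frac\tau2\nabla\overline V(x)\Big),\qquad z_{xy}=(x,G_x(y))\in T^*\Sigma,
\]
where $P_M=I-\nabla\xi(\nabla\xi^TM^{-1}\nabla\xi)^{-1}\nabla\xi^TM^{-1}$. One step of RATTLE with momentum reversal can lead from $(x,p)$ to the position $y$ exactly when $p=G_x(y)$, and its outcome is then $z_{yx}$; see~\cite[Section~2.2.2]{LSZ}. This solution is called non-tangential if the symmetric function
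\[
\Delta_M(x,y)=\det\big(\nabla\xi(y)^TM^{-1}\nabla\xi(x)\big)
\]
does not vanish at $(x,y)$.

Given $z\in T^*\Sigma$, the solver returns a finite set $\Phi(z)$ of outcomes. If this set is non-empty, it carries probability weights $\omega(\cdot\,|\,z)$, with $\omega$ measurable. Fix $\alpha\in(-1,1)$. An iteration of multiple projection HMC~\cite[Algorithm~2]{LSZ} updates $z=(x,p)$ in four stages.
\begin{enumerate}
\item[(i)] Replace $p$ by $\alpha p+\sqrt{1-\alpha^2}\,\eta$, with $\eta\sim\kappa_x$.
\item[(ii)] If $\Phi(z)\neq\emptyset$, draw $z'$ from $\omega(\cdot\,|\,z)$. If moreover $z\in\Phi(z')$, move to $z'$ with probability
\[
\min\Big\{1,\frac{\omega(z\,|\,z')}{\omega(z'\,|\,z)}e^{-\beta(H(z')-H(z))}\Big\}.
\]
In all other cases stay at $z$.
\item[(iii)] Reverse the momentum.
\item[(iv)] Repeat (i) with fresh noise.
\end{enumerate}
We denote the chain by $z^{(m)}=(x^{(m)},p^{(m)})$ and its kernel by $Q$. For $M=I$ and $\alpha=0$, the positions form the multiple projection Langevin chain~\cite[Algorithm~1]{LSZ} with timestep $\tau^2/2$. Our results therefore cover both algorithms.

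\begin{assumption}\label{as-phi}
The solver returns exactly the non-tangential solutions:
\[
\Phi(x,p)=\{z_{yx}\mid y\in\Sigma,\ G_x(y)=p,\ \Delta_M(x,y)\ne0\}.
\]
There is $\omega_0>0$, independent of $\tau$, such that $\omega(z'\,|\,z)\ge\omega_0$ whenever $z'\in\Phi(z)$.
\end{assumption}

\begin{remark}
Uniform weights are admissible as soon as $|\Phi(z)|$ is bounded. The non-tangential solutions are the nondegenerate zeros of $\xi$ on an affine space of dimension $k$. For polynomial $\xi$, B\'ezout's theorem thus gives $|\Phi(z)|\le\prod_j\deg\xi_j$. For real analytic $\xi$ a bound also exists, because the number of connected components of the fibres of a bounded subanalytic family is bounded~\cite{BiM}.
\end{remark}

\subsection{Ergodicity for a fixed timestep}

Two components $\Sigma_i,\Sigma_j$ are \emph{linked} if $\Delta_M$ is not identically zero on $\Sigma_i\times\Sigma_j$. A \emph{class} is the union of all the components that can be reached from a given one through successive links. For a class $A$, let $\mu_A$ be the measure $\mu$ conditioned on $\{x\in A\}$.

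\begin{theorem}\label{th-erg}
Let Assumption~\ref{as-phi} hold. For every $\tau>0$ and $|\alpha|<1$ there are $C_\tau<\infty$ and $\theta_\tau<1$ such that, for every class $A$ and every $(x,p)\in T^*\Sigma$ with $x\in A$,
\[
\|Q^m((x,p),\cdot)-\mu_A\|_{\rm TV}\le C_\tau(1+|p|^2)\,\theta_\tau^m,\qquad m\ge0 .
\]
The invariant probability measures are the convex combinations of the $\mu_A$. In particular, the chain is geometrically ergodic if there is a single class, and reducible otherwise.
\end{theorem}

When $\alpha=0$ the initial momentum plays no role, and the convergence is uniform in the initial state.

\subsection{Mixing time for small timesteps}

When $\tau$ is small, a long jump from $x$ to $y$ involves a large momentum at one of its ends, unless $y-x$ is almost normal to $\Sigma$ at both. This leads to the following definition.

\begin{definition}
A \emph{double normal} is a critical point $(x,y)$, with $x\neq y$, of the function $D_M(x,y)=\frac12(x-y)^TM(x-y)$ on $\Sigma\times\Sigma$. It is \emph{nondegenerate} if the Hessian of $D_M$ at this point is invertible. Its \emph{order} is the order of vanishing of $\Delta_M|_{\Sigma\times\Sigma}$ at $(x,y)$, an element of $\{0,1,\dots,\infty\}$.

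For an integer $N\ge0$, join $i\ne j$ by an edge if $\Sigma_i\times\Sigma_j$ contains a double normal of order at most $N$. The \emph{crossing order} $N_*$ is the least $N$ for which this graph on $\{1,\dots,L\}$ is connected, with $N_*=\infty$ if there is no such $N$.
\end{definition}

Double normals are classical objects of Morse theory~\cite{TW}, and are called bottlenecks in algebraic geometry~\cite{DEW}. For $i\neq j$ the set $\Sigma_i\times\Sigma_j$ always contains one, namely a maximizer of $D_M$. If $N_*<\infty$, there is a single class. The converse holds for real analytic $\xi$, since a nonzero analytic function on the connected manifold $\Sigma_i\times\Sigma_j$ has finite order everywhere.

We start the chain at an arbitrary position, with a momentum drawn from $\kappa_x$, and set
\[
d_\tau(m)=\sup_{x\in\Sigma}\|(\delta_x\otimes\kappa_x)Q^m-\mu\|_{\rm TV},\qquad
\tmix(\tau)=\inf\{m\mid d_\tau(m)\le\tfrac14\}.
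\]
The relevant time scales are
\begin{equation}\label{eq-T}
\cT_{n,N}(\tau)=
\begin{cases}
\tau^{-2}&\text{if } n=1 \text{ and } N\le1,\\
\tau^{-2}\log(1/\tau)&\text{if } n=2\text{ and } N=0,\\
\tau^{-(n+N)}&\text{if } n+N\ge3 .
\end{cases}
\end{equation}

\begin{theorem}\label{th-mix}
Let Assumption~\ref{as-phi} hold, and suppose that $L\ge2$ and $N_*<\infty$. Fix $|\alpha|<1$ and write $\cT=\cT_{n,N_*}(\tau)$. The following holds for all sufficiently small $\tau$.
\begin{enumerate}
\item For every $f\in L^2(\mu)$ with mean zero and every $m\ge0$,
\[
\|Qf\|_{L^2(\mu)}\le(1-c/\cT)\|f\|_{L^2(\mu)},\qquad d_\tau(m)\le Ce^{-cm/\cT}.
\]
\item If all double normals are nondegenerate, then $c\,\cT\le\tmix(\tau)\le C\,\cT$. When $n+N_*\ge3$, it suffices that the double normals between distinct components are nondegenerate, and the lower bound is uniform in $\alpha$ and in the weights $\omega$.
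\end{enumerate}
\end{theorem}

The first item needs no nondegeneracy. For $N_*=0$, the three regimes in~\eqref{eq-T} are those of the narrow escape problem~\cite{HS}: a walk with steps of size $\tau$ has to find a window of size $\tau$. The last assertion bears on the question, raised in~\cite[Section~2.2.4]{LSZ}, of the benefit of partial momentum refreshment. In that regime no choice of $\alpha$, even one depending on $\tau$, improves the order of the mixing time.

These polynomial bounds should be compared with what a local solver achieves.

\begin{proposition}\label{prop-local}
Let $L\ge2$. Instead of Assumption~\ref{as-phi}, suppose that $Q$ preserves $\mu$, and that there is $r_0>0$ such that, for small $\tau$, all positions in $\Phi(x,p)$ lie in the component of $x$ whenever $\tau|p|\le r_0$. Then $\tmix(\tau)\ge c\,e^{c/\tau^2}$ for small $\tau$.
\end{proposition}

By the Newton--Kantorovich theorem, Newton's method started from a zero Lagrange multiplier has this locality property.

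\begin{remark}
The hybrid schemes of~\cite[Section~3]{LSZ} compute all projections only once in each block of iterations. Any $\mu$-preserving kernel is a contraction of $L^2(\mu)$, so the $L^2$ estimate of Theorem~\ref{th-mix} holds for each block of such a scheme.
\end{remark}

\subsection{The role of the codimension}

\begin{theorem}\label{th-codim}
The crossing order has the following properties.
\begin{enumerate}
\item If $k=1$, then $N_*=0$ for every $M$.
\item If $k=2$, then $N_*\le2$ for every $M$.
\item For any $k$, we have $N_*=0$ for all $M$ in an open dense subset of the symmetric positive definite matrices. The matrices $M$ for which there are several classes lie in a proper algebraic subset.
\end{enumerate}
\end{theorem}

Together with the examples of Section~\ref{sec-ex}, the three theorems give the following statement, which involves no geometric hypothesis beyond Assumption~\ref{as-xi}.

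\begin{corollary}\label{cor}
Let Assumption~\ref{as-phi} hold and let $\Sigma$ be disconnected. If $k\le2$, the chain is geometrically ergodic for all $\tau>0$, $|\alpha|<1$ and $M$. As $\tau\to0$,
\[
\tmix(\tau)=O(\cT_{n,0}(\tau))\quad\text{if }k=1,\qquad\qquad \tmix(\tau)=O(\tau^{-n-2})\quad\text{if }k=2 .
\]
For every $n$, both orders are attained by polynomial constraints. For every $n$ and every $k\ge3$, there are polynomial constraints for which the chain with $M=I$ is reducible for all $\tau$ and $\alpha$. In any codimension, geometric ergodicity and the bound $O(\cT_{n,0}(\tau))$ hold for an open dense set of mass matrices.
\end{corollary}

Our estimates are sharp in $\tau$ for a given $\Sigma$. We do not track how the constants depend on the dimension or the geometry.

\section{Examples}\label{sec-ex}

In this section $M=I$, the weights are uniform, and $(e_j)$ is the canonical basis.

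\subsection{Two nested ellipsoids}

Let $\xi(x)=(x^TAx-1)(x^TAx-4)$ on $\R^{n+1}$, where $A$ is diagonal with distinct positive entries $a_j$. At a double normal, $Ax$ and $Ay$ are parallel to $x-y$. Hence $y=\lambda x$ with $\lambda\notin\{0,1\}$, and $x$ lies on a coordinate axis, say the $i$th. The Hessian of $D_I$ splits into one block for each $j\ne i$, namely
\[
\begin{pmatrix}1-(1-\lambda)t_j&-1\\-1&1-(1-\lambda^{-1})t_j\end{pmatrix},\qquad t_j=a_j/a_i .
\]
Its determinant is $(2-\lambda-\lambda^{-1})t_j(t_j-1)\ne0$. All double normals are thus nondegenerate, and $\tmix(\tau)$ has order $\cT_{n,0}(\tau)$.

\subsection{Two spheres in perpendicular hyperplanes}

Write the points of $\R^{n+2}$ as $(u,a,b)\in\R^n\times\R\times\R$, and let
\[
q_\pm=|u\mp2e_1|^2+a^2+b^2-1,\qquad \xi=(q_-q_+,\ q_+b+q_-a).
\]
The functions $q_\pm$ have no common zero. So Assumption~\ref{as-xi} holds, and $\Sigma$ consists of the two $n$-spheres $\Sigma_1=\{q_-=b=0\}$ and $\Sigma_2=\{q_+=a=0\}$. At $x=(u,a,0)\in\Sigma_1$ and $y=(v,0,b)\in\Sigma_2$, orthonormal normal frames are
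\[
(u+2e_1,a,0),\ (0,0,1)\qquad\text{and}\qquad (v-2e_1,0,b),\ (0,1,0).
\]
Therefore $\Delta_I(x,y)$ equals $ab$ times a nonvanishing smooth function.

At a double normal, the nonzero vector $(v+2e_1,0)$ equals $\gamma(u+2e_1,a)$ for some $\gamma$, and likewise $(u-2e_1,0)=\gamma'(v-2e_1,b)$. This forces $a=b=0$, $u\in\{-3e_1,-e_1\}$ and $v\in\{e_1,3e_1\}$, whence $|\gamma|,|\gamma'|\ge3$. The Hessian of $D_I$ consists of the $1\times1$ blocks $\gamma$ and $\gamma'$, in the directions $a$ and $b$, and of $n-1$ blocks $\left(\begin{smallmatrix}\gamma&-1\\-1&\gamma'\end{smallmatrix}\right)$. The four double normals in $\Sigma_1\times\Sigma_2$ are thus nondegenerate and of order $2$. Hence $N_*=2$, and $\tmix(\tau)$ has order $\tau^{-n-2}$.

\subsection{A reducible chain in codimension three}

On $\R^{n+3}=\R^{n-1}\times\mathbb C\times\mathbb C$, with coordinates $(u,a,b)$, consider the three quadrics
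\[
\xi=\big(\operatorname{Re}(ab),\ \operatorname{Im}(ab),\ |u|^2+|a+b-2|^2-1\big).
\]
The level set is the disjoint union of the $n$-spheres
\[
\Sigma_1=\{b=0,\ |u|^2+|a-2|^2=1\},\qquad \Sigma_2=\{a=0,\ |u|^2+|b-2|^2=1\}.
\]
The rank condition holds because $a\ne0$ on $\Sigma_1$ and $b\neq0$ on $\Sigma_2$. Each normal space of $\Sigma_1$ contains the real two-dimensional $b$-plane. Each tangent space of $\Sigma_2$ is a hyperplane of the $(u,b)$-space, so it meets this plane nontrivially. Thus $\Delta_I\equiv0$ on $\Sigma_1\times\Sigma_2$, and the chain never changes component. For $k>3$, add $k-3$ coordinates and constrain them to vanish.

\subsection{Four components on a nine-dimensional sphere}

The test case of~\cite[Section~3.2]{LSZ} is $\Sigma=\{x\in\R^{10}\mid |x|^2=9,\ x_1x_2x_3=2\}$. Its four components are distinguished by the signs of $x_1,x_2,x_3$. Since $k=2$, the chain is geometrically ergodic for every timestep.

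Choose $a,b>0$ with $a^2+2b^2=9$ and $ab^2=2$; necessarily $a\neq b$. The normal space at both points $(a,\pm b,\pm b,0,\dots,0)$, with equal signs, is spanned by $e_1$ and $e_2+e_3$. These points form a double normal of order $0$. Permuting the first three coordinates gives $N_*=0$, and so $\tmix(\tau)=O(\tau^{-8})$.

\section{Proofs of the results of Section~\ref{sec-res}}\label{sec-proofs}

The change of variables $(x,p)\mapsto(M^{1/2}x,M^{-1/2}p)$ turns the algorithm into the one with identity mass matrix, constraint $\xi\circ M^{-1/2}$ and similarly transformed potentials. It preserves $\Delta_M$ and $D_M$. We therefore take $M=I$ and drop this subscript, except where $M$ is varied. Then $P(x)$ is the orthogonal projector onto $T_x\Sigma$, and $\nu=\pi\sigma$ with $\pi$ continuous and positive.

\subsection{Proof of the ergodicity criterion}

Let $O$, $K$ and $\cR$ be the Markov operators of stages (i), (ii) and (iii). Since $O$ and $\cR$ commute,
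\[
Q=OK\cR O=S\cR,\qquad S:=OKO .
\]
Write $K(z,\cdot)=K_a(z,\cdot)+r(z)\delta_z$, where $K_a$ accounts for the accepted proposals.

Let the columns of $U_x$ be an orthonormal basis of $T_x\Sigma$, and let $J(x,y)=|\det U_x^TU_y|$. Complementary minors of an orthogonal matrix have the same modulus, so
\[
J(x,y)=|\Delta(x,y)|\big/\sqrt{\Delta(x,x)\Delta(y,y)} .
\]
Define a symmetric function $s$ by $s=0$ where $J=0$, and elsewhere by
\begin{equation}\label{eq-s}
s(x,y)=\frac{J(x,y)}{Z\tau^n}\min\Big\{\omega(z_{yx}\,|\,z_{xy})e^{-\beta H(z_{xy})},\ \omega(z_{xy}\,|\,z_{yx})e^{-\beta H(z_{yx})}\Big\}.
\end{equation}
The next lemma is the Jacobian computation of~\cite{ZHG,LSZ}, in the form we need.

\begin{lemma}\label{lem-kernel}
For every $x\in\Sigma$ and every measurable $F\ge0$,
\[
\pi(x)\iint F((x,p),z')\,K_a((x,p),dz')\,\kappa_x(dp)=\int_\Sigma F(z_{xy},z_{yx})\,s(x,y)\,\sigma(dy).
\]
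\end{lemma}

\begin{proof}
The check $z\in\Phi(z')$ always succeeds, because $\Delta$ is symmetric. The left side is therefore the Lebesgue integral over $p\in T_x\Sigma$ of a sum over those $y\in G_x^{-1}(p)$ with $J(x,y)\neq0$. Each term is $Z^{-1}F(z_{xy},z_{yx})$ times the minimum in~\eqref{eq-s}. The differential of $G_x$ at $y$ is $\tau^{-1}P(x)|_{T_y\Sigma}$, whose Jacobian is $\tau^{-n}J(x,y)$. The area formula gives the result.
\end{proof}

In particular, $K$ is self-adjoint on $L^2(\mu)$. So are $O$ and $\cR$, and $Q$ preserves $\mu$.

\begin{proof}[Proof of Theorem~\ref{th-erg}]
In this proof the constants depend on $\tau$. We use Harris' theorem in the form of~\cite{HM}. Suppose that a kernel $Q'$ satisfies $Q'W\le\gamma W+C_0$, with $W\ge0$ and $0<\gamma<1$. Suppose also that $Q'(z,\cdot)$ dominates a fixed nonzero measure for all $z$ with $W(z)\le R$, for some $R>2C_0/(1-\gamma)$. Then $Q'$ has a unique invariant probability measure, and the total variation distance to it after $l$ steps from $z$ is at most $C(1+W(z))\theta^l$, with $\theta<1$.

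Let $W=|p|^2$ and $b=\max_{x,y}|G_x(y)|$. We have $OW=\alpha^2W+(1-\alpha^2)n/\beta$ and $KW\le W+b^2$. Hence $QW\le\alpha^4W+C$, and every power of $Q$ satisfies the drift condition.

Fix $R\ge1$ and let $|p|^2\le R$. On the ball of radius $b$, the law of the momentum after stage~(i) dominates $c_R\kappa_x$. Accepted moves start and end with momenta of norm at most $b$. From such a momentum, stage~(iv) has a density bounded below on the unit ball. Since $s\ge cJ$, Lemma~\ref{lem-kernel} gives the case $m=1$ of
\begin{equation}\label{eq-minor}
Q^m((x,p),dy\,dp')\ge c_{R,m}\,J_m(x,y)\,\one_{\{|p'|\le1\}}\,\sigma(dy)\,dp',
\end{equation}
where $J_1=J$ and $J_{m+1}(x,y)=\int J_m(x,x')J(x',y)\,\sigma(dx')$. The general case follows by induction.

The function $J_m$ is continuous. It is positive at $(x,y)$ if and only if there are points $x=x_0,\dots,x_m=y$ with $J(x_{l-1},x_l)>0$ for all $l$. As $J(x,x)=1$, the open sets $\{J_m>0\}$ increase with $m$. Their union is an equivalence relation whose equivalence classes are open, hence unions of components. These are exactly the classes defined in Section~\ref{sec-res}. For a class $A$, compactness now gives an $m$ such that $J_m\ge c$ on $A\times A$.

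The chain never leaves a class, so $\mu_A$ is invariant. By~\eqref{eq-minor}, Harris' theorem applies to $Q^m$ on $\{x\in A\}$. The distance to $\mu_A$ is nonincreasing in time, which extends the bound to all times. The description of the invariant measures follows by dominated convergence.
\end{proof}

\subsection{Proofs of the mixing time estimates}

From now on $\tau$ is small. Functions on $\Sigma$ are viewed as functions on $T^*\Sigma$ which do not depend on $p$. The notations $\|\cdot\|$, $\ip\cdot\cdot$ and $\|\cdot\|_1$ refer to $L^2(\mu)$ and $L^1(\mu)$. Integrals over $\Sigma$ written without a measure are taken with respect to $\sigma$, which is comparable to $\nu$. Let $\Pi f(x)=\int f(x,p)\,\kappa_x(dp)$. For $u\in L^2(\nu)$, Lemma~\ref{lem-kernel} gives
\[
\cE(u):=\ip{u}{(I-K)u}=\frac12\iint(u(x)-u(y))^2s(x,y).
\]
Let $\rho$ be the norm of the gradient of $D$ on $\Sigma\times\Sigma$, so that $\rho(x,y)^2=|P(x)(y-x)|^2+|P(y)(y-x)|^2$. Since $G_x(y)=\tau^{-1}P(x)(y-x)+O(\tau)$ and $\omega_0\le\omega\le1$, we have
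\begin{equation}\label{eq-sbound}
c\,\tau^{-n}Je^{-C\rho^2/\tau^2}\le s\le C\tau^{-n}Je^{-c\rho^2/\tau^2}.
\end{equation}
The upper bound does not involve $\alpha$ or $\omega$. We also record that
\begin{equation}\label{eq-sloc}
c\,\tau^{-n}\one_{\{|x-y|\le\tau\}}\le s(x,y)\le C\tau^{-n}e^{-\beta|G_y(x)|^2/2}.
\end{equation}

The proof of Theorem~\ref{th-mix} rests on three inequalities, established in Lemmas~\ref{lem-diss} and~\ref{lem-func} below. For $f\in L^2(\mu)$, $u\in L^2(\nu)$ and $\tau\le\varepsilon\le1$,
\begin{align}
\|f-\Pi f\|^2+\cE(\Pi f)+\ip{Of}{(I-K)Of}&\le C\big(\|f\|^2-\|Q^*f\|^2\big),\label{eq-diss}\\
\operatorname{Var}_\nu(u)&\le C\,\cT\,\cE(u),\label{eq-poinc}\\
\|u\|^2&\le C(\varepsilon/\tau)^2\cE(u)+C\varepsilon^{-n}\|u\|_1^2 .\label{eq-nash}
\end{align}
The splitting of $f$ into $\Pi f$ and $f-\Pi f$ is familiar from hypocoercivity~\cite{DMS}. The use of a Nash inequality to avoid a logarithmic loss in total variation follows~\cite{DSC}; see~\cite{DLM} for Metropolis chains with small steps.

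\begin{proof}[Proof of the first item of Theorem~\ref{th-mix}]
If $f$ has mean zero, then~\eqref{eq-diss} and~\eqref{eq-poinc} give
\[
\|f\|^2=\|f-\Pi f\|^2+\operatorname{Var}_\nu(\Pi f)\le C\cT\big(\|f\|^2-\|Q^*f\|^2\big).
\]
So $Q^*$, and hence $Q$, has norm at most $1-c/\cT$ on functions of mean zero. The total variation bound takes two steps.

\emph{Step 1: bounded initial densities.} We claim that, if $0\le g\le C\tau^{-n}$ and $\|g\|_1\le1$, then
\begin{equation}\label{eq-dens}
\|(Q^*)^mg-\mu(g)\|_1\le Ce^{-cm/\cT},\qquad m\ge0 .
\end{equation}
The sequence $a_m=\|(Q^*)^mg\|^2$ is nonincreasing. Apply~\eqref{eq-diss} to $f=(Q^*)^mg$ and~\eqref{eq-nash} to $\Pi f$. For some constant $C_1\geq1$ and all $\varepsilon\in[\tau,1]$, this gives
\[
a_m\le C_1(\varepsilon/\tau)^2(a_m-a_{m+1})+C_1\varepsilon^{-n},\qquad a_0\le C_1\tau^{-n}.
\]
As long as $a_m\ge2C_1\varepsilon^{-n}$, we thus have $a_{m+1}\le(1-\tau^2/(2C_1\varepsilon^2))a_m$. Take $\varepsilon=2^l\tau\le1$. The sequence falls from the level $2C_1(2^{l-1}\tau)^{-n}$ to the level $2C_1(2^l\tau)^{-n}$ in at most $C4^l$ steps. Summing over $l$, we find $m_0\le C\tau^{-2}\le C\cT$ with $a_{m_0}\le C$. For $m\ge m_0$, the $L^2$ contraction gives~\eqref{eq-dens}. For $m<m_0$, it suffices that the left side is at most $2$.

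\emph{Step 2: the first accepted move.} Start from $\delta_x\otimes\kappa_x$, and let $\zeta\ge1$ be the first iteration at which a proposal is accepted. Regard $r=r(x,\cdot)$ as a multiplication operator on $L^2(\kappa_x)$. On the event $\{\zeta>j\}$, the law of $z^{(j)}$ is $\delta_x\otimes(\varphi_j\kappa_x)$, where $\varphi_j=(\cR OrO)^j\one$ takes values in $[0,1]$. By Lemma~\ref{lem-kernel} and~\eqref{eq-sloc},
\[
\int(1-r)\,d\kappa_x=\pi(x)^{-1}\int s(x,\cdot)\ge c .
\]
Lemma~\ref{lem-hilbert} below, applied on $L^2(\kappa_x)$ with $\Gamma=r$, then gives $0\le OrO\le\theta I$, where $\theta<1$ does not depend on $x$ or $\tau$. Hence $\mathbb P(\zeta>j)\le\theta^j$.

Started from a momentum $p$, stage (iv) has the following density in $p'$ with respect to $\kappa_y$:
\[
(1-\alpha^2)^{-n/2}\exp\Big(\frac{\beta|p|^2}2-\frac{\beta|p-\alpha p'|^2}{2(1-\alpha^2)}\Big)\le Ce^{\beta|p|^2/2}.
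\]
We use this with $p=-G_y(x)$, together with $O\varphi_{j-1}\le1$, Lemma~\ref{lem-kernel} and the upper bound in~\eqref{eq-sloc}. It follows that the law of $z^{(j)}$ on $\{\zeta=j\}$ is $g_j\mu$, with $0\le g_j\le C\tau^{-n}$ and $\|g_j\|_1\le\theta^{j-1}$. By the Markov property and~\eqref{eq-dens},
\[
d_\tau(m)\le\theta^{\lfloor m/2\rfloor}+\sum_{1\le j\le m/2}\min\big\{\theta^{j-1},\,Ce^{-cm/\cT}\big\}.
\]
Bounding each minimum by the geometric mean of its two entries completes the proof.
\end{proof}

\begin{proof}[Proof of the second item of Theorem~\ref{th-mix}]
Only the lower bound remains. Let $m=\tmix(\tau)$, and let $A$ be a union of components with $0<\nu(A)\le\frac12$. For the stationary chain, $d_\tau(m)\le\frac14$ implies
\begin{equation}\label{eq-escape}
\tfrac14\nu(A)\le\mathbb P_\mu\big(x^{(0)}\in A,\ x^{(m)}\notin A\big)\le m\,\mathbb P_\mu\big(x^{(0)}\in A,\ x^{(1)}\notin A\big).
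\end{equation}

\emph{The case $n+N_*\ge3$.} By the definition of $N_*$, we can choose $A$ so that every double normal in $A\times(\Sigma\setminus A)$ has order at least $N_*$. These are nondegenerate critical points of $D$ on a compact manifold of dimension $2n$, so they are finite in number. If $\delta$ is the distance to this finite set, then $\rho\ge c\delta$ and $J\le C\delta^{N_*}$ on $A\times(\Sigma\setminus A)$. By Lemma~\ref{lem-kernel} and~\eqref{eq-sbound}, the last probability in~\eqref{eq-escape} is
\[
\iint_{A\times(\Sigma\setminus A)}s\le C\tau^{-n}\int_0^\infty t^{N_*}e^{-ct^2/\tau^2}t^{2n-1}\,dt\le C\tau^{n+N_*}.
\]
Thus $m\ge c\tau^{-n-N_*}$, uniformly in $\alpha$ and $\omega$.

\emph{The case $n+N_*\le2$.} Let $A$ be a component with $\nu(A)\le\frac12$. Define a seminorm on $L^2(\nu)$ by
\[
[u]^2=\ip u{(I-Q^m)u}=\tfrac12\,\mathbb E_\mu\big(u(x^{(m)})-u(x^{(0)})\big)^2\le2\|u\|^2 .
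\]
We have $(I-Q)u=O(I-K)u$. With $f_j=(Q^*)^ju$, the Cauchy--Schwarz inequality and~\eqref{eq-diss} give
\[
[u]^2=\sum_{j<m}\ip{Of_j}{(I-K)u}\le\Big(m\,\cE(u)\sum_{j<m}\ip{Of_j}{(I-K)Of_j}\Big)^{1/2}\le C\sqrt{m\,\cE(u)}\,\|u\| .
\]
By~\eqref{eq-escape}, $[\one_A]\ge\frac12\sqrt{\nu(A)}$. Suppose that $u$ satisfies
\begin{equation}\label{eq-test}
\|u-\one_A\|\le\tfrac18\sqrt{\nu(A)},\qquad \cE(u)\le C/\cT .
\end{equation}
Then $[u]\ge\frac14\sqrt{\nu(A)}$ and $\|u\|\le1$, and $m\ge c\cT$ follows. It remains to construct such a function.

Near the diagonal, $\rho(x,y)\ge\frac12|x-y|$. The double normals thus stay away from the diagonal and, being nondegenerate, are finite in number. Let $\delta(x)$ now be the distance from $x$ to the set of their endpoints. Nondegeneracy and compactness give $\rho(x,y)\ge c\min\{|x-y|,\delta(x)+\delta(y)\}$ on $\Sigma\times\Sigma$. Since $\int e^{-c\delta^2/\tau^2}\le C\tau^n$, we deduce from~\eqref{eq-sbound} that
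\begin{equation}\label{eq-Eup}
\cE(u)\le C\tau^{-n}\iint(u(x)-u(y))^2e^{-c|x-y|^2/\tau^2}+C\int u^2e^{-c\delta^2/\tau^2}.
\end{equation}

If $n=1$, take $u=\one_A\min\{1,\delta/r_1\}$, where $r_1>0$ is fixed and small enough for the first part of~\eqref{eq-test}. This function is Lipschitz on $\Sigma$, and the two terms in~\eqref{eq-Eup} are $O(\tau^2)$ and $O(\tau^3)$.

If $n=2$, take $u=\one_A\log(1+\delta/\tau)/\log(1/\tau)$. It is bounded and tends to $\one_A$ almost everywhere as $\tau\to0$, which gives the first part of~\eqref{eq-test}. For $x,y\in A$,
\[
(u(x)-u(y))^2\le\frac{|x-y|^2}{\log^2(1/\tau)}\Big(\frac1{(\tau+\delta(x))^2}+\frac1{(\tau+\delta(y))^2}\Big),
\qquad\text{and}\qquad \int\frac1{(\tau+\delta)^2}\le C\log(1/\tau).
\]
Pairs with exactly one point in $A$ contribute $O(e^{-c/\tau^2})$. The first term in~\eqref{eq-Eup} is therefore $O(\tau^2/\log(1/\tau))$. The second is $O(\tau^2/\log^2(1/\tau))$, because $\log(1+t)\le t$. This proves~\eqref{eq-test}.
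\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-local}]
Inequality~\eqref{eq-escape} only uses the invariance of $\mu$. Its last probability is now at most $\mu(\tau|p|>r_0)\le Ce^{-c/\tau^2}$.
\end{proof}

We turn to the technical lemmas used above. On each fibre $O$ is a Mehler operator, whose eigenvalues are $\alpha^l$, $l\geq0$, on the Hermite polynomials of degree $l$. It thus satisfies the hypotheses of the next lemma, both on $L^2(\kappa_x)$ and on $L^2(\mu)$.

\begin{lemma}\label{lem-hilbert}
On a real Hilbert space, let $\Pi$ be an orthogonal projector and $\Gamma$ a self-adjoint contraction. Let $O$ be self-adjoint, with $O\Pi=\Pi O=\Pi$ and $\|O(I-\Pi)\|\le|\alpha|<1$. Then, for every $f$,
\[
\|f-\Pi f\|^2+\ip{\Pi f}{(I-\Gamma)\Pi f}+\ip{Of}{(I-\Gamma)Of}\le\frac5{1-\alpha^2}\ip f{(I-O\Gamma O)f}.
\]
\end{lemma}

\begin{proof}
Let $w=f-\Pi f$ and $q(h)=\ip h{(I-\Gamma)h}$, so that $0\le q(h)\le2\|h\|^2$. On the one hand,
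\[
\ip f{(I-O\Gamma O)f}=\|f\|^2-\|Of\|^2+q(Of)\ge(1-\alpha^2)\|w\|^2+q(Of).
\]
On the other hand, $\Pi f=Of-Ow$ gives $q(\Pi f)\le2q(Of)+4\|w\|^2$. The left side of the claimed inequality is thus at most $5\|w\|^2+3q(Of)$.
\end{proof}

\begin{lemma}\label{lem-diss}
Inequality~\eqref{eq-diss} holds for small $\tau$.
\end{lemma}

\begin{proof}
We first keep the spectrum of $S$ away from $-1$. For $u\in L^2(\nu)$ and any $x,y,y'\in\Sigma$,
\[
4u(x)^2\le3\big[(u(x)+u(y))^2+(u(x)+u(y'))^2+(u(y)+u(y'))^2\big].
\]
Integrate over $x\in\Sigma$ and $y,y'\in B(x,\tau/2)$, and use~\eqref{eq-sloc}:
\[
\|u\|^2\le C\tau^{-n}\iint_{|x-y|\le\tau}(u(x)+u(y))^2\le C\ip u{(I+K)u}.
\]
Lemma~\ref{lem-hilbert} with $\Gamma=-K$ now gives $I+S\ge cI$. By the spectral theorem, $I-S^2\ge c(I-S)$. Since $Q^*=\cR S$ and $\cR$ is unitary,
\[
\|f\|^2-\|Q^*f\|^2=\ip f{(I-S^2)f}\ge c\ip f{(I-S)f}.
\]
We conclude by Lemma~\ref{lem-hilbert} with $\Gamma=K$.
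\end{proof}

\begin{lemma}\label{lem-func}
If $N_*<\infty$, then~\eqref{eq-poinc} and~\eqref{eq-nash} hold for small $\tau$.
\end{lemma}

\begin{proof}
\emph{Regularization.} Let $\chi\ge0$ be a smooth function on $\R^d$, supported in the unit ball and equal to $1$ on the ball of radius $\frac12$. Set
\[
\chi_\tau(x,y)=\frac{\chi((x-y)/\tau)}{\int\chi((x-y')/\tau)\,\sigma(dy')},\qquad v(x)=\int\chi_\tau(x,y)u(y)\,\sigma(dy).
\]
Then $\chi_\tau+\tau|\nabla_x\chi_\tau|\le C\tau^{-n}\one_{\{|x-y|\le\tau\}}$, with gradients taken along $\Sigma$. Moreover, $v(x)-u(x)$ and $\nabla v(x)$ are the integrals in $y$ of $u(y)-u(x)$ against $\chi_\tau$ and $\nabla_x\chi_\tau$. The Cauchy--Schwarz inequality and~\eqref{eq-sloc} yield
\begin{equation}\label{eq-reg}
\|u-v\|^2+\tau^2\|\nabla v\|^2\le C\cE(u).
\end{equation}
Also $\|v\|_1\le C\|u\|_1$. Nash's inequality on a compact manifold reads $\|v\|^2\le C\varepsilon^2\|\nabla v\|^2+C\varepsilon^{-n}\|v\|_1^2$ for $0<\varepsilon\le1$. With~\eqref{eq-reg}, it gives~\eqref{eq-nash}.

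\emph{Averages over small balls.} Let $\bar v_i$ be the mean of $v$ on $\Sigma_i$. We use the Sobolev--Poincar\'e inequalities $\|v-\bar v_i\|^2_{L^q(\Sigma_i)}\le C_q\|\nabla v\|^2$. Take $q=\infty$ if $n=1$, and $q=2n/(n-2)$ if $n\ge3$. If $n=2$, Trudinger's inequality gives $C_q\le Cq$ for $2\le q<\infty$, and we take $q=\log(1/\tau)$. By H\"older's inequality, for $x_0\in\Sigma_i$,
\[
\tau^{-n}\int_{B(x_0,\tau)}(v-\bar v_i)^2\le CC_q\,\tau^{-2n/q}\|\nabla v\|^2\le C\tau^2\,\cT_{n,0}(\tau)\|\nabla v\|^2 .
\]
Since $\tau^{-n}\le\cT_{n,0}(\tau)\le\cT$, inequality~\eqref{eq-reg} then gives
\begin{equation}\label{eq-ball}
\tau^{-n}\int_{B(x_0,\tau)}(u-\bar v_i)^2\le C\cT\cE(u).
\end{equation}

\emph{Passing between components.} Let $(x_0,y_0)\in\Sigma_i\times\Sigma_j$ be a double normal of order $N\le N_*$. In local coordinates $h\in\R^{2n}$ centered at this point, $\tau^{-N}\Delta(\tau h)$ converges locally uniformly to a nonzero polynomial. Hence $J\ge c\tau^N$ on a set $\Omega\subset B(x_0,\tau)\times B(y_0,\tau)$ of measure at least $c\tau^{2n}$. As $\rho$ is Lipschitz and vanishes at $(x_0,y_0)$, we have $\rho\le C\tau$ on $\Omega$. So~\eqref{eq-sbound} gives $s\ge c\tau^{N-n}$ there. Average the inequality
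\[
(\bar v_i-\bar v_j)^2\le3\big[(\bar v_i-u(x))^2+(u(x)-u(y))^2+(u(y)-\bar v_j)^2\big]
\]
over $(x,y)\in\Omega$. By~\eqref{eq-ball},
\[
(\bar v_i-\bar v_j)^2\le C\big(\cT+\tau^{-n-N}\big)\cE(u)\le C\cT\cE(u).
\]
Such pairs $(i,j)$ form a connected graph, so the final bound holds for all $i,j$. Finally,
\[
\operatorname{Var}_\nu(u)\le\|u-\bar v_1\|^2\le C\Big(\|u-v\|^2+\|\nabla v\|^2+\max_i(\bar v_i-\bar v_1)^2\Big)\le C\cT\cE(u),
\]
by Poincar\'e's inequality on each component, \eqref{eq-reg} and $\tau^{-2}\le\cT$.
\end{proof}

\subsection{Proof of the bounds on the crossing order}

\begin{proof}[Proof of Theorem~\ref{th-codim}]
Fix $i\ne j$, and let $(x,y)$ maximize $D$ on $\Sigma_i\times\Sigma_j$. Write $y-x=\ell e$, with $\ell>0$ and $|e|=1$. The vector $e$ is normal to $\Sigma$ at both $x$ and $y$. If $k=1$, the two normal spaces coincide, so this double normal has order $0$. This proves the first item.

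\emph{Second item.} We show that $(x,y)$ has order at most $2$ when $k=2$. Choose smooth orthonormal normal frames $(a_1,a_2)$ near $x$ and $(b_1,b_2)$ near $y$, with $a_1(x)=b_1(y)=e$. Put $v=a_2(x)$ and $w=b_2(y)$. Near $(x,y)$, the function $\Delta$ is a nonvanishing smooth multiple of
\[
F(x',y')=\ip{(a_1\wedge a_2)(x')}{(b_1\wedge b_2)(y')},
\]
where $\ip{a\wedge a'}{b\wedge b'}=\ip ab\ip{a'}{b'}-\ip a{b'}\ip{a'}b$. Suppose that $F$ and its first derivatives vanish at $(x,y)$. We must find a nonzero second derivative.

Since $F(x,y)=\ip vw=0$, we have $w\in T_x\Sigma$ and $v\in T_y\Sigma$. For $l=1,2$, define $A_lt=P(x)\partial_ta_l$ on $T_x\Sigma$ and $B_lt=P(y)\partial_tb_l$ on $T_y\Sigma$. Up to sign these are Weingarten maps, so they are symmetric. The normal part of $\partial_ta_1$ is a multiple of $v$, and that of $\partial_ta_2$ is a multiple of $e$. The same holds at $y$, with $w$ in place of $v$. Hence, at $x$ and $y$ respectively,
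\[
\partial_t(a_1\wedge a_2)=A_1t\wedge v+e\wedge A_2t,\qquad \partial_t(b_1\wedge b_2)=B_1t\wedge w+e\wedge B_2t .
\]
The derivative of $F$ in the first variable along $t\in T_x\Sigma$ is thus $\ip{A_2t}w=\ip t{A_2w}$. It vanishes for all $t$, so $A_2w=0$. In the same way $B_2v=0$. The mixed derivative of $F$, along $w$ in the first variable and $v$ in the second, is therefore
\begin{equation}\label{eq-mixed}
\ip{A_1w\wedge v}{B_1v\wedge w}=-\ip{A_1w}w\ip{B_1v}v .
\end{equation}
The second derivatives of $D$ along these two directions are $1+\ell\ip{A_1w}w$ and $1-\ell\ip{B_1v}v$. Both are nonpositive, because $(x,y)$ is a maximizer. So~\eqref{eq-mixed} is at least $\ell^{-2}$, and the order is $2$.

\emph{Third item.} Let $\mathcal M_{ij}$ be the set of mass matrices for which $\Sigma_i\times\Sigma_j$ contains a double normal of order $0$. We show that its interior is dense; the intersection of these interiors over $i\neq j$ is then the required set. By a linear change of variables, it suffices to approximate $M=I$. Note that $\Delta_M(x',y')\ne0$ if and only if $\det(U_{x'}^TMU_{y'})\neq0$. Indeed, both conditions say that no nonzero vector of $T_{y'}\Sigma$ is $M$-orthogonal to $T_{x'}\Sigma$.

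Keep the maximizer $(x,y)$ of $D_I$. By the singular value decomposition, we may choose the bases so that $\Lambda=U_x^TU_y$ is diagonal and nonnegative. For $0<\varepsilon<\frac15$, let
\[
M_\varepsilon=I+\varepsilon\big(U_xU_y^T+U_yU_x^T\big)-3\varepsilon(I-ee^T).
\]
Then $M_\varepsilon e=e$, and the eigenvalues of $M_\varepsilon$ on $e^\perp$ lie in $[1-5\varepsilon,1-\varepsilon]$. Moreover, the matrix
\begin{equation}\label{eq-inv}
U_x^TM_\varepsilon U_y=(1-3\varepsilon)\Lambda+\varepsilon(I+\Lambda^2)
\end{equation}
is positive definite.

We claim that $(x,y)$ is a strict local maximizer of $D_{M_\varepsilon}$. On $\Sigma_i\times\Sigma_j$ we have $D_{M_\varepsilon}\le D_I\le\ell^2/2$, with equality at $(x,y)$. Equality at a nearby point $(x',y')$ forces $y'-x'=\ell e$, that is, $(x',y')=(x+h,y+h)$ for some $h$. Then
\[
2\ell^2+2|h|^2=|y'-x|^2+|y-x'|^2\le2\ell^2,
\]
so $h=0$, which proves the claim. Consequently, as $M\to M_\varepsilon$, the function $D_M$ has a local maximizer which tends to $(x,y)$. By~\eqref{eq-inv} and continuity, it is a double normal of order $0$ for $M$ close to $M_\varepsilon$. So $M_\varepsilon$ is interior to $\mathcal M_{ij}$, and $M_\varepsilon\to I$ as $\varepsilon\to0$.

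Finally, for each $i\neq j$ we have found a point $(x,y)\in\Sigma_i\times\Sigma_j$ for which the polynomial $M\mapsto(\det M)^k\Delta_M(x,y)$ is not identically zero. Outside the zero set of the product of these polynomials, any two components are linked.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BiM} E.~Bierstone and P.~D. Milman. Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES} 67, 1988.

\bibitem{BBT} C.~V. Braun, T.~Burghoff and M.~Toussaint. Manifold sampling via entropy maximization. arXiv:2605.12338, 2026.

\bibitem{BM} P.~Breiding and O.~Marigliano. Random points on an algebraic manifold. \emph{SIAM J. Math. Data Sci.} 2, 2020.

\bibitem{BSU} M.~A. Brubaker, M.~Salzmann and R.~Urtasun. A family of MCMC methods on implicitly defined manifolds. \emph{Proceedings of AISTATS}, 2012.

\bibitem{DLM} P.~Diaconis, G.~Lebeau and L.~Michel. Geometric analysis for the Metropolis algorithm on Lipschitz domains. \emph{Invent. Math.} 185, 2011.

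\bibitem{DSC} P.~Diaconis and L.~Saloff-Coste. Nash inequalities for finite Markov chains. \emph{J. Theoret. Probab.} 9, 1996.

\bibitem{DEW} S.~Di Rocco, D.~Eklund and M.~Weinstein. The bottleneck degree of algebraic varieties. \emph{SIAM J. Appl. Algebra Geom.} 4, 2020. arXiv:1904.04502.

\bibitem{DMS} J.~Dolbeault, C.~Mouhot and C.~Schmeiser. Hypocoercivity for linear kinetic equations conserving mass. \emph{Trans. Amer. Math. Soc.} 367, 2015.

\bibitem{HM} M.~Hairer and J.~C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, Birkh\"auser, 2011.

\bibitem{Har} C.~Hartmann. An ergodic sampling scheme for constrained Hamiltonian systems with applications to molecular dynamics. \emph{J. Stat. Phys.} 130, 2008.

\bibitem{HS} D.~Holcman and Z.~Schuss. The narrow escape problem. \emph{SIAM Rev.} 56, 2014.

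\bibitem{LM} G.~Lebeau and L.~Michel. Semi-classical analysis of a random walk on a manifold. \emph{Ann. Probab.} 38, 2010. arXiv:0802.0644.

\bibitem{LRS} T.~Leli\`evre, M.~Rousset and G.~Stoltz. Hybrid Monte Carlo methods for sampling probability measures on submanifolds. \emph{Numer. Math.} 143, 2019. arXiv:1807.02356.

\bibitem{LSZ} T.~Leli\`evre, G.~Stoltz and W.~Zhang. Multiple projection Markov chain Monte Carlo algorithms on submanifolds. \emph{IMA J. Numer. Anal.} 43, 2023. arXiv:2003.09402.

\bibitem{SG} N.~Shkeir and T.~Grafke. Optimal scaling and curvature correction for constrained MCMC on spheres. arXiv:2610.17946, 2026.

\bibitem{TW} F.~Takens and J.~White. Morse theory of double normals of immersions. \emph{Indiana Univ. Math. J.} 21, 1971.

\bibitem{WH} X.~Wang and D.~Han. A replica exchange Markov chain Monte Carlo method for disconnected implicit manifolds via tubular relaxation. arXiv:2604.22055, 2026.

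\bibitem{ZHG} E.~Zappa, M.~Holmes-Cerfon and J.~Goodman. Monte Carlo on manifolds: sampling densities and integrating functions. \emph{Comm. Pure Appl. Math.} 71, 2018.

\end{thebibliography}

\end{document}
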